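# Tokenisation is Hard Beyond Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that direct and bottom-up tokenisation are NP-hard under Rényi efficiency of every positive order, even on binary strings. For orders above one, it is NP-hard to beat a factor of 2 on binary strings, and to achieve any constant factor on unbounded alphabets. We also prove near-linear inapproximability for UnigramLM's marginal likelihood, and an optimal linear lower bound for bottom-up tokenisation under unigram log-likelihood.

## 1 Introduction

A language model reads text through a tokeniser, which cuts strings of characters into **subwords**. Training a model for every candidate tokeniser is too expensive, so tokenisers are compared using a proxy **objective function**. Whittington et al. (2025) name three such proxies: compression, unigram log-probability and Rényi efficiency. They prove that tokenisation is NP-complete under the first, whether one chooses a vocabulary (**direct tokenisation**) or a list of merges (**bottom-up tokenisation**). They leave the other objectives open.

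Compression has since been studied closely (see §7), but much less is known about the other two. The strongest results are those of Kastreva et al. (2026b), who study the unigram log-likelihood of the subwords a tokeniser outputs. On binary datasets of length $N$, they rule out approximation ratios $N^{1-\varepsilon}$ for direct tokenisers, but only $o(\log N)$ for bottom-up ones. They list two further objectives as open: Rényi efficiency, and the marginal likelihood which UnigramLM actually optimises.

In this paper, we prove hardness for both open objectives and close the bottom-up gap. The table lists what is NP-hard. Alphabets are binary unless stated otherwise.

| Objective | Tokeniser | Previously | This paper |
|---|---|---|---|
| Rényi efficiency, $\alpha>1$, unbounded alphabet | both | open | every constant ratio |
| Rényi efficiency, $\alpha>1$ | both | open | ratio $2-\varepsilon$ |
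| Rényi efficiency, $\alpha=1$ | both | open | some constant ratio above 1 |
| Rényi efficiency, $0<\alpha<1$ | both | open | exact optimisation |
| Marginal likelihood | both | open | ratio $N^{1-\varepsilon}$ |
| Unigram log-likelihood | bottom-up | ratio $o(\log N)$ | ratio $cN$, optimal up to $c$ |

All four Rényi results follow from one reduction. It wraps strings in two mirrored tags, so that a tokeniser which cannot solve a covering problem must keep emitting subwords from a very small set. The likelihood results follow from a lemma which turns any good unigram model into a short segmentation over a slightly larger vocabulary.

## 2 What Should a Tokeniser Optimise?

A **dataset** $\mathcal D$ is a multiset of $M$ non-empty strings over an alphabet $\Sigma$, with total length $N$. Given a budget $K$, a **vocabulary** $\mathcal S$ contains $\Sigma$ and at most $K$ further non-empty strings. We write $V=|\Sigma|+K$.

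A **segmentation** of $\mathcal D$ over $\mathcal S$ writes each string as a concatenation of members of $\mathcal S$. Let $f_s$ count the uses of subword $s$, let $T=\sum_s f_s$, and let $p_s=f_s/T$. The compression objective minimises $T$. All logarithms are in base two.

**Rényi efficiency** (Zouhar et al., 2023) rewards using the vocabulary evenly. For an order $\alpha>0$, one maximises

$$\mathrm{Eff}_\alpha=\frac{H_\alpha(p)}{\log V}\in[0,1],\qquad H_\alpha(p)=\frac{1}{1-\alpha}\log\sum_s p_s^\alpha .$$

The limits $H_1$ and $H_\infty=-\log\max_s p_s$ are the Shannon entropy and the min-entropy, and $H_\alpha$ is non-increasing in $\alpha$. The denominator is fixed by the budget. Zouhar et al. report their best correlation with translation quality at $\alpha=2.5$.

**Unigram likelihood** comes in two forms, both to be minimised. The first scores a segmentation. The second is UnigramLM's objective (Kudo, 2018), and scores a vocabulary:

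$$\mathfrak G_{\rm ll}=\sum_{s:f_s>0} f_s\log\frac{T}{f_s},\qquad 
\mathfrak G_{\rm marg}(\mathcal S)=\min_{q}\ -\sum_{\mathbf c\in\mathcal D}\log\sum_{s_1\cdots s_k=\mathbf c}\ \prod_{i=1}^k q(s_i).$$

Here $q$ ranges over distributions on $\mathcal S$, and the inner sum is over all segmentations of $\mathbf c$. Taking $q=p$ shows that every segmentation over $\mathcal S$ satisfies

$$\mathfrak G_{\rm marg}(\mathcal S)\le \mathfrak G_{\rm ll}\le T\log T. \tag{1}$$

## 3 Two Kinds of Tokeniser

A **direct tokeniser** is given by a vocabulary, and outputs a shortest segmentation of each string. Our results do not depend on how ties are broken. They also hold if it instead outputs the segmentation which is best for the objective, as in Kastreva et al. (2026b).

A **bottom-up tokeniser** is given by a list of $K$ **merges**. A merge $\langle s,s'\rangle$ names two subwords already in the vocabulary and adds $ss'$ to it. The tokeniser starts from single characters and applies the merges in order. Each merge replaces adjacent occurrences of $s,s'$ by $ss'$, from left to right.

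We state our results as **gap problems**, in which one must distinguish YES instances from NO instances. Instances of bounded size can be solved by enumeration, so we always assume that instances are sufficiently large.

## 4 Gap Exact Cover

Our first reduction starts from the following problem.

**Definition 1.** An instance of **$r$-cover** consists of sets $A_1,\dots,A_J\subseteq[I]$, each of size $r$, such that every element lies in at most seven sets and $\kappa=I/r$ is an integer. For $C\subseteq[J]$, let $u(C)$ count the elements outside $\bigcup_{j\in C}A_j$.

Note that $rJ\le 7I$.

**Lemma 1.** *There is a constant $\eta\in(0,1)$ such that, for every fixed positive multiple $r$ of 6, it is NP-hard to distinguish these cases.*

- *YES: some $\kappa$ of the sets partition $[I]$.*
- *NO: every $C\subseteq[J]$ satisfies*
$$2u(C)+r(|C|-\kappa)\ge\eta I. \tag{2}$$

*Proof.* Consider CNF formulas with three distinct variables per clause and five occurrences per variable. For some $\varepsilon_0>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least an $\varepsilon_0$ fraction of the clauses (Feige, 1998, Proposition 2.1.2).

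Take such a formula, with $n$ variables and $m=5n/3$ clauses. Create one element per variable, three per clause, and two elements $(o,0),(o,1)$ per occurrence $o$. This gives $I=16n$. There are two kinds of set.

- A variable has one set for each value $\beta$. It contains the variable's element, and $(o,\beta)$ for each of its five occurrences.
- A clause has one set for each of its seven satisfying assignments $\sigma$. It contains the clause's three elements, and $(o,1-\sigma(o))$ for each of its three occurrences, where $\sigma(o)$ is the value of the variable at $o$.

This is a 6-cover instance with $\kappa=n+m$. A satisfying assignment yields a partition.

Now let $|C|\le\kappa$ and $u=u(C)$. At most $u$ variables and clauses have no set in $C$, so at most $u$ have more than one. Give each variable with exactly one set the corresponding value, and assign the others arbitrarily. A clause is satisfied whenever it and its variables each have exactly one set and its six occurrence elements are covered. Thus at most $5\cdot 2u+u$ clauses are violated. For a NO formula, this gives $u\ge\eta I$ with $\eta=\varepsilon_0/110$.

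Replacing every element with $r/6$ copies preserves both conclusions. It remains to derive (2). If $|C|\le\kappa$, add the inequalities $u(C)\ge\eta I$ and $u(C)\ge r(\kappa-|C|)$. If $|C|>\kappa$, discarding the surplus sets shows that $u(C)+r(|C|-\kappa)\ge\eta I$. ∎

## 5 Finding a Rényi-efficient Tokeniser

**Definition 2.** Given $\mathcal D$ and $K$, the direct (or bottom-up) **Rényi tokenisation problem** of order $\alpha$ asks for the largest efficiency $\mathrm{Eff}^\star_\alpha$ reached by a direct (or bottom-up) tokeniser.

**Theorem 1.** *Fix $\alpha\in(0,\infty]$ and a sufficiently small $\varepsilon>0$. For both direct and bottom-up tokenisation, it is NP-hard to distinguish:*

1. *$\mathrm{Eff}^\star_\alpha\ge1-\varepsilon$ from $\mathrm{Eff}^\star_\alpha\le\varepsilon$, if $\alpha>1$ and the alphabet is part of the input;*
2. *$\mathrm{Eff}^\star_\alpha\ge1-\varepsilon$ from $\mathrm{Eff}^\star_\alpha\le\frac12+\varepsilon$, if $\alpha>1$ and the alphabet is binary;*
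3. *$\mathrm{Eff}^\star_\alpha\ge1-\varepsilon$ from $\mathrm{Eff}^\star_\alpha\le1-c$, if $\alpha=1$ and the alphabet is binary;*
4. *$\mathrm{Eff}^\star_\alpha\ge1-c_\alpha/\log V$ from $\mathrm{Eff}^\star_\alpha\le1-2c_\alpha/\log V$, if $\alpha<1$ and the alphabet is binary.*

*Here $c>0$ is an absolute constant, and $c_\alpha>0$ depends only on $\alpha$.*

We construct the instances in §5.1 and bound their entropies in §5.2.

### 5.1 Reducing from Gap Exact Cover

**Reduction 1.** Fix $r$ and $\delta\in(0,\frac14]$, and take an $r$-cover instance. Let $b$ be the least even integer with $2^b\ge I^{\lceil 6/\delta\rceil}$. We use **inner letters** $y_1,\dots,y_J,z_1,\dots,z_I$. For each $t\in\{0,1\}^b$, we also use a left **tag** $L_t$ and a right tag $R_t$. Define

$$\begin{aligned}
W_{t,i}&=L_t\,y_1\cdots y_J\,z_iz_i\,R_t &&(i\in[I]),\\
P_{t,j}&=L_t\,y_1\cdots y_j &&(j\in[J]),\\
Q_{t,i,j}&=y_{j+1}\cdots y_J\,z_iz_i\,R_t &&(j\in[J],\ i\in A_j).
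\end{aligned}$$

Thus $W_{t,i}=P_{t,j}Q_{t,i,j}$ whenever $i\in A_j$. The dataset contains one copy of each $W_{t,i}$ and $r$ copies of each $Q_{t,i,j}$. We set

$$V=2^b(rJ+\kappa+5),\qquad K=V-|\Sigma|.$$

The reduction has two versions.

- In the **large-alphabet version**, each tag is a new letter.
- In the **binary version**, tags are spelled with $4b$ new letters, in opposite directions:
$$L_t=\lambda_{1,t_1}\lambda_{2,t_2}\cdots\lambda_{b,t_b},\qquad R_t=\rho_{b,t_b}\cdots\rho_{2,t_2}\rho_{1,t_1}.$$
We then number all $I+J+4b$ letters from one, and replace the $k$-th letter by the **codeword** $01^k0$.

Both versions run in polynomial time. In the binary version, we use the same name for a string and its encoding. A codeword can occur in an encoded string only where its own letter stands, since it contains a maximal run of ones.

We first show that an exact cover yields an almost uniform subword distribution.

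**Lemma 2.** *In the YES case, some direct tokeniser and some bottom-up tokeniser each use exactly $V-5\cdot2^b$ distinct subwords, each of them $r$ or $r+1$ times.*

*Proof sketch.* The full proof is in App. A. We build every $Q_{t,i,j}$, and we build $P_{t,j}$ for the sets $A_j$ in the partition. Each $W_{t,i}$ then splits into two subwords in exactly one way. Merges between inner letters are shared by all tags, so they take up little of the budget. ∎

The converse holds for all segmentations, however they are produced.

**Lemma 3.** *In the NO case, let $\mu=\eta/(33r)$. For every segmentation with at most $V$ distinct subwords, there is a set $X$ of subwords with $\sum_{s\in X}p_s\ge\mu$ such that*

$$|X|\le V^{\delta}\ \text{ in the large-alphabet version},\qquad |X|\le V^{1/2+\delta}\ \text{ in the binary version}.$$

*Proof sketch.* The full proof is in App. B. Because the tags are mirrored, a subword which crosses no tag's midpoint sees at most half of the bits of $t$. Few such subwords exist. Avoiding them requires keeping each $Q_{t,i,j}$ whole and cutting each $W_{t,i}$ at most once. By (2), the budget forces this to fail on a constant fraction of the dataset. ∎

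### 5.2 Rényi Tokenisation is NP-hard

*Proof of Theorem 1.* Apply Reduction 1 to the instances of Lemma 1. All asymptotics are for $I\to\infty$, with $r,\delta,\alpha$ fixed.

In the YES case, Lemma 2 gives $V'=(1-o(1))V$ subwords with counts in $\{r,r+1\}$. Therefore

$$H_\alpha\ge H_\infty\ge\log V'-\log(1+1/r),$$

and $\mathrm{Eff}^\star_\alpha=1-o(1)$ for every $\alpha$. The counts have mean at least $r$ and variance at most $\frac14$. For $\alpha\le2$, we thus have the sharper bound

$$H_\alpha\ge H_2\ge\log V'-\log\Big(1+\frac1{4r^2}\Big)\ge\log V-\frac1{r^2}. \tag{3}$$

In the NO case, take any tokeniser and let $X$ be given by Lemma 3.

**Orders $\alpha>1$.** Set $r=6$ and $\delta=\varepsilon/2$. For finite $\alpha$, convexity gives $\sum_s p_s^\alpha\ge\mu^\alpha|X|^{1-\alpha}$. Hence

$$H_\alpha\le\log|X|+\frac{\alpha}{\alpha-1}\log\frac1\mu=\log|X|+O(1).$$

For $\alpha=\infty$, use $H_\infty\le H_2$. The two bounds on $|X|$ prove parts 1 and 2.

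**Order $\alpha=1$.** Set $r=6$ and $\delta=\frac14$, so that $|X|\le V^{3/4}$. Conditioning on membership in $X$ gives $H_1\le1+(1-\mu/4)\log V$. This proves part 3, with $c=\mu/5$.

**Orders $\alpha<1$.** Set $\delta=\frac14$, and let $r\ge99/(\alpha\eta)$ be a multiple of 6, so that $\alpha\mu\ge3/r^2$. By concavity,

$$\sum_s p_s^\alpha\le|X|^{1-\alpha}+(1-\mu)^\alpha V^{1-\alpha}=\big((1-\mu)^\alpha+o(1)\big)V^{1-\alpha}.$$

Hence $H_\alpha\le\log V-\alpha\mu+o(1)\le\log V-2/r^2$. Together with (3), this proves part 4, with $c_\alpha=1/r^2$. ∎

## 6 Finding a Maximum-likelihood Tokeniser

**Definition 3.** Given $\mathcal D$, $K$ and an objective $\mathfrak G\in\{\mathfrak G_{\rm ll},\mathfrak G_{\rm marg}\}$, the direct (or bottom-up) **likelihood tokenisation problem** asks for the least value $\mathfrak G^\star$ reached by a direct (or bottom-up) tokeniser.

**Theorem 2.** *The following hold on binary datasets, for both objectives.*

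1. *For every $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$ such that, for direct tokenisation, distinguishing $\mathfrak G^\star\le N^\varepsilon$ from $\mathfrak G^\star\ge c_\varepsilon N$ is NP-hard.*
2. *There is $c>0$ such that, for bottom-up tokenisation, distinguishing $\mathfrak G^\star\le2$ from $\mathfrak G^\star\ge cN$ is NP-hard.*

By (1), it suffices to bound $T$ from above in the YES case, and $\mathfrak G_{\rm marg}$ from below in the NO case. The lower bound is the difficult part, as it concerns a sum over exponentially many segmentations.

### 6.1 Likelihood Implies Compression

We call a set of non-empty strings **prefix-closed** if it contains all non-empty prefixes of its members.

**Lemma 4.** *For every dataset, vocabulary $\mathcal S$ and integer $h\ge2$, there is a prefix-closed set $U$ with $|U|\le h^2$ such that some segmentation over $\mathcal S\cup U$ has*

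$$T\le2\left(\frac{\mathfrak G_{\rm marg}(\mathcal S)}{\log h}+\frac Nh+M\right).$$

*Proof.* Let $q$ attain the minimum in $\mathfrak G_{\rm marg}(\mathcal S)$. Concatenate infinitely many independent samples from $q$, and let $\pi(w)$ be the probability that the result begins with $w$. Define

$$U=\{w: 1\le|w|\le h,\ \pi(w)\ge1/h\}.$$

This set is prefix-closed. It has at most $h$ members of each length, so $|U|\le h^2$.

We divide any segmentation of a string over $\mathcal S$ into **rounds**. Suppose a round starts with remaining text $\mathbf c$, and let $w$ be the longest prefix of $\mathbf c$ which is empty or in $U$. If $w=\mathbf c$, the round takes all remaining subwords. Otherwise, it takes subwords up to and including the first one that extends beyond $w$. A round thus spells a prefix of $w$ followed by at most one subword. It can therefore be rewritten with at most two members of $\mathcal S\cup U$.

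Call a round **risky** if $w\ne\mathbf c$ and $|w|<h$. This depends only on $\mathbf c$. Every other round either ends its string or spells more than $h$ characters. The whole dataset therefore has at most $M+N/h$ rounds which are not risky.

Fix $\mathbf c$, and consider the subword lists which can form its first round. None is a proper prefix of another, so their total probability under $q$ is at most one. If the round is risky, let $a$ be the character which follows $w$ in $\mathbf c$. Every such list then spells a string beginning with $wa\notin U$, so the total probability is at most $\pi(wa)<1/h$.

Let $Z(\mathbf c)$ be the total probability of all segmentations of $\mathbf c$, and let $k(\mathbf c)$ be the least number of risky rounds in any of them. We claim that

$$Z(\mathbf c)\le h^{-k(\mathbf c)}.$$

This holds for the empty string. For other strings, let $e=1$ if the first round is risky and $e=0$ otherwise. The possible first rounds have total probability at most $h^{-e}$, and each leaves a shorter text $\mathbf c'$ with $k(\mathbf c')\ge k(\mathbf c)-e$. The claim follows by induction.

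Consequently, $\sum_{\mathbf c\in\mathcal D}k(\mathbf c)\le\mathfrak G_{\rm marg}(\mathcal S)/\log h$. For each string, choose a segmentation attaining $k(\mathbf c)$ and rewrite its rounds. ∎

It now suffices to find compression gaps which survive the addition of $U$.

### 6.2 The Direct Case

Let $\tau(G)$ be the size of a minimum vertex cover of a graph $G$. For some $\gamma>0$, given a simple cubic graph $G$ with $m$ edges and an integer $\kappa$, it is NP-hard to distinguish $\tau(G)\le\kappa$ from $\tau(G)\ge\kappa+\gamma m$ (Alimonti and Kann, 2000; Chlebík and Chlebíková, 2006).

**Reduction 2.** Create one letter per vertex, and three **private** letters $x_e,y_e,z_e$ per edge. Call this alphabet $\Gamma$. For each edge $e=uv$, with its endpoints in any fixed order, create four words:

$$u\,y_e\,v,\qquad u\,y_e\,z_e,\qquad x_e\,y_e\,v,\qquad x_e\,y_e\,z_e.$$

We encode these words as Kastreva et al. (2026b) do. Let $g=m^{\lceil2/\varepsilon\rceil}$ and $\ell=\lceil\log(|\Gamma|g)\rceil$. Give each pair $(a,k)\in\Gamma\times[g]$ a distinct identifier $\beta\in\{0,1\}^\ell$ and the **block** $11\,0\beta_1\,0\beta_2\cdots0\beta_\ell\,0$. Replace each letter $a$ by the blocks of $(a,1),\dots,(a,g)$. The dataset consists of the $4m$ encoded words, and $K=3m+\kappa$.

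The dataset has length $N=12mg(2\ell+3)$. The string $11$ occurs only at the start of a block.

**Lemma 5.** *If $\tau(G)\le\kappa$, some direct tokeniser has $T\le8m$.*

*Proof.* Take the letters of a minimum vertex cover. For each edge $e=uv$, add $x_e,\ y_ev,\ y_ez_e$ if $u$ is in the cover, and add $z_e,\ uy_e,\ x_ey_e$ otherwise. Every word is a concatenation of two of these at most $K$ strings. Use their encodings as the vocabulary. ∎

**Lemma 6.** *If $\tau(G)\ge\kappa+\gamma m$, every segmentation using at most $K+\gamma m/2$ distinct subwords other than $0$ and $1$ has $T\ge\gamma mg/2$.*

*Proof.* We first show that any $Y\subseteq\Gamma^+$ which generates all $4m$ words by concatenation satisfies

$$|Y|\ge3m+\tau(G). \tag{4}$$

Discard the members of $Y$ which occur in no word. Each remaining member is either a single vertex or contains private letters of exactly one edge, to which we assign it.

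Fix $e=uv$. Erasing vertex letters turns its words into $y_e,\ y_ez_e,\ x_ey_e,\ x_ey_ez_e$. Their letter-count vectors span three dimensions, so $e$ has at least three members. If $u,v\notin Y$, it has at least four:

- the word $uy_ev$ itself;
- one of $uy_e$ and $uy_ez_e$;
- one of $y_ev$ and $x_ey_ev$;
- a substring of $x_ey_ez_e$.

The vertices in $Y$, together with one endpoint of each edge they miss, form a vertex cover. This proves (4).

Now fix a segmentation as in the statement, and fix $k\in[g]$. In each subword, read from left to right the letters $a$ whose complete block $(a,k)$ it contains. Let $Y_k$ be the set of non-empty results, so $|Y_k|\le K+\gamma m/2$. Adding to $Y_k$ the words it fails to generate gives a generating set. By (4), there are at least $\gamma m/2$ such words.

Each of these words has a subword boundary strictly inside a block of index $k$. Otherwise, reading its subwords in order would generate it from $Y_k$. Summing over $k$ proves the lemma. ∎

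*Proof of Theorem 2, part 1.* In the YES case, Lemma 5 and (1) give $\mathfrak G^\star\le8m\log(8m)\le N^\varepsilon$.

In the NO case, take any vocabulary $\mathcal S$ and apply Lemma 4 with $h=\lfloor\sqrt{\gamma m/2}\rfloor$. Lemma 6 applies to $\mathcal S\cup U$, so

$$\frac{\mathfrak G_{\rm marg}(\mathcal S)}{\log h}\ge\frac{\gamma mg}{4}-\frac Nh-4m=\Big(\frac\gamma4-o(1)\Big)mg.$$

We have $\log h=\Theta(\log m)$ and $N=O(\varepsilon^{-1}mg\log m)$. Therefore $\mathfrak G_{\rm marg}(\mathcal S)=\Omega(\varepsilon N)$. ∎

### 6.3 The Bottom-up Case

Here a suitable gap is already known. A **straight-line program** for a string is an acyclic grammar which derives exactly that string, with one rule $A\to BC$ per nonterminal $A$. The symbols $B$ and $C$ are characters or nonterminals. Building on grammar bounds of Nowicki, Baliga et al. (2026, §4) establish the following gap to prove their Theorem 10(ii) and Corollary 23.

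**Fact 1.** *There is $c_0>0$ such that, given a binary string $w$ of length $n$ and a budget $K$, it is NP-hard to distinguish these cases.*

- *YES: some $K$ merges turn $w$ into one subword.*
- *NO: every straight-line program for $w$ has at least $K+c_0n/\log n$ rules.*

*Proof of Theorem 2, part 2.* Following Kastreva et al. (2026b), use the dataset $\{w,0\}$, so that $N=n+1$. In the YES case, $T=2$ is attainable and (1) gives $\mathfrak G^\star\le2$.

In the NO case, let $\mathcal S$ be the vocabulary of any $K$ merges. Apply Lemma 4 with $h=\lceil N^{1/3}\rceil$. We build a straight-line program for $w$ from three groups of rules. At most $K$ rules derive the members of $\mathcal S$. At most $h^2$ derive the members of the prefix-closed set $U$. Fewer than $T$ join the subwords of $w$. Hence

$$\frac{c_0n}{\log n}\le h^2+2\left(\frac{\mathfrak G_{\rm marg}(\mathcal S)}{\log h}+\frac Nh+2\right),$$

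which gives $\mathfrak G_{\rm marg}(\mathcal S)\ge(c_0/6-o(1))N$. ∎

**Corollary 1.** *Unless P = NP, the best polynomial-time approximation ratio for binary bottom-up tokenisation under $\mathfrak G_{\rm ll}$, on instances with non-zero optimum, is $\Theta(N)$.*

*Proof.* In Fact 1 we may assume that $w$ contains a 1, since $0^n$ has a program with $O(\log n)$ rules and so cannot be a NO instance. The instances above then have non-zero optimum, which gives the lower bound.

For the upper bound, the character-level segmentation has $\mathfrak G_{\rm ll}\le N$. A segmentation with non-zero value uses at least two distinct subwords, and so has value at least 2. Character-level tokenisation thus achieves ratio $N/2$. ∎

### 6.4 Further Variants

**Hybrid and partial-merge tokenisers.** A hybrid tokeniser builds its vocabulary with merges, but then outputs a shortest segmentation. A partial-merge tokeniser may skip occurrences of a merged pair. Theorem 1 and part 2 of Theorem 2 hold for both. Our YES segmentations are available to them, and our NO bounds cover every segmentation over their vocabularies.

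**Compression.** The YES instances of Theorem 2 admit $T\le N^\varepsilon$. By (1), its NO instances force $T=\Omega(N/\log N)$. The same instances are therefore hard under compression too, which recovers both NP-hardness theorems of Whittington et al. (2025).

## 7 Connections to Earlier Hardness Results

Compression was shown to be NP-hard over unbounded alphabets by Whittington et al. (2025), Kozma and Voderholzer (2026) and Lim et al. (2025). Kastreva et al. (2026a) extended this to bounded alphabets. For binary direct tokenisation, ratios $N^{1-\varepsilon}$ were then ruled out by Ion et al. (2026), Bastan et al. (2026) and Kastreva et al. (2026b). For binary bottom-up tokenisation, ratios $o(N/\log N)$ were ruled out by Baliga et al. (2026) and Kastreva et al. (2026b).

These bounds do not by themselves constrain Rényi efficiency, since a tokeniser can compress badly and still use its vocabulary evenly. Reduction 1 borrows from Whittington et al. the use of repeated strings to force subwords into the vocabulary. Its new ingredient is the tags, which turn a shortage of vocabulary into a concentration of frequency.

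Reduction 2 uses known tools. It passes through the rank of a set of words, which Néraud (1990) proved NP-hard to compute, and which Ion et al. and Kastreva et al. applied to tokenisation. Bastan et al. also start from vertex cover, with the same YES bound of $8m$. We claim no novelty for the edge gadget or the block encoding. What we need from them is that the gap survives $\Omega(K)$ extra subwords.

The set $U$ in Lemma 4 is modelled on Tunstall's (1967) dictionaries of probable strings. Bounding the size of a grammar by entropy is also a familiar idea in source coding (Kieffer and Yang, 2000).

## 8 Conclusion

We proved that direct and bottom-up tokenisation are hard under Rényi efficiency and under marginal likelihood. We also determined the approximability of binary bottom-up tokenisation under unigram log-likelihood, up to a constant factor. For Rényi efficiency on fixed alphabets, we have only lower bounds. We do not know whether a factor close to 2 is achievable for $\alpha>1$, or whether orders $\alpha<1$ admit an approximation scheme.

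## References

- P. Alimonti and V. Kann. 2000. Some APX-completeness results for cubic graphs. *Theoretical Computer Science* 237.
- K. Baliga, A. Xie and A. Byju. 2026. Pair-merge tokenisation is hard to approximate on binary strings and strongly NP-hard on unary datasets. arXiv:2611.13568.
- A. Bastan, X. He, A. Pavan and N. V. Vinodchandran. 2026. Tokenization: Hardness and bicriteria approximation algorithms. arXiv:2611.15074.
- M. Chlebík and J. Chlebíková. 2006. Complexity of approximating bounded variants of optimization problems. *Theoretical Computer Science* 354.
- U. Feige. 1998. A threshold of ln n for approximating set cover. *Journal of the ACM* 45(4).
- A. R. Ion, R. Mateiu, A. Miclaus and A. Popa. 2026. How hard is tokenisation? Algorithms and complexity beyond NP-hardness. arXiv:2611.12348.
- V. Kastreva, P. Whittington, D. Komm and T. Pimentel. 2026a. Tokenisation over bounded alphabets is hard. *ICLR*.
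- V. Kastreva, P. Whittington, D. Komm and T. Pimentel. 2026b. Tokenisation is not in APX. arXiv:2611.34938.
- J. C. Kieffer and E.-H. Yang. 2000. Grammar-based codes: A new class of universal lossless source codes. *IEEE Transactions on Information Theory* 46(3).
- L. Kozma and J. Voderholzer. 2026. Theoretical analysis of byte-pair encoding. *ESA*.
- T. Kudo. 2018. Subword regularization: Improving neural network translation models with multiple subword candidates. *ACL*.
- J. P. Lim, S. Tan, D. Choo and H. W. Lauw. 2025. A partition cover approach to tokenization. *NeurIPS*.
- J. Néraud. 1990. Elementariness of a finite set of words is co-NP-complete. *RAIRO Theoretical Informatics and Applications* 24(5).
- B. P. Tunstall. 1967. *Synthesis of Noiseless Compression Codes*. PhD thesis, Georgia Institute of Technology.
- P. Whittington, G. Bachmann and T. Pimentel. 2025. Tokenisation is NP-complete. *ACL*. arXiv:2412.15210.
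- V. Zouhar, C. Meister, J. Gastaldi, L. Du, M. Sachan and R. Cotterell. 2023. Tokenization and the noiseless channel. *ACL*.

## A Proof of Lemma 2

Let $C$ index a partition of $[I]$, and let $j(i)\in C$ index the set containing $i$. We proceed in three steps.

**Step ①: the merges.** We use six stages. The large-alphabet version skips the first two.

1. Apply $\langle01^{k-1},1\rangle$ for $k=1,\dots,I+J+4b$, in increasing order. Then apply $\langle01^k,0\rangle$ for each such $k$. Every codeword is now one subword.
2. For $k=2,\dots,b$, form each $k$-letter prefix of a tag by merging its first $k-1$ letters with its last. Every tag is now one subword.
3. For each $i$, apply $\langle z_i,z_i\rangle$. Then extend the result leftwards by $y_J,y_{J-1},\dots,y_{j(i)+1}$, one merge at a time.
4. Apply $\langle y_1\cdots y_{j-1},y_j\rangle$ for $j=2,\dots,J$. Each $W_{t,i}$ now consists of four subwords:
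$$L_t,\qquad y_1\cdots y_{j(i)},\qquad y_{j(i)+1}\cdots y_Jz_iz_i,\qquad R_t.$$
5. For each pair $(i,j)$ with $i\in A_j$, consider the part of $Q_{t,i,j}$ before $R_t$. Its segmentation does not depend on $t$. Merge its first two subwords repeatedly until only one remains. These merges involve neither $y_1$ nor a tag, so they leave every $W_{t,i}$ unchanged.
6. For every $t$, apply $\langle y_{j+1}\cdots y_Jz_iz_i,R_t\rangle$ for all $(i,j)$ with $i\in A_j$. Also apply $\langle L_t,y_1\cdots y_j\rangle$ for all $j\in C$.

Each $Q_{t,i,j}$ ends as one subword, and each $W_{t,i}$ ends as the pair $P_{t,j(i)},Q_{t,i,j(i)}$. Thus each $P_{t,j}$ with $j\in C$ is used $r$ times, and each $Q_{t,i,j}$ is used $r$ or $r+1$ times. This makes $2^b(\kappa+rJ)=V-5\cdot2^b$ distinct subwords.

**Step ②: the budget.** Stage 6 uses $V-5\cdot2^b$ merges. Tags cost fewer than $4\cdot2^b$ merges in the binary version, or $2\cdot2^b$ letters in the large-alphabet version. All other merges and alphabet letters number $O(I^2)$, which is less than $2^b$.

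We have therefore used at most $K$ merges. To reach exactly $K$, fix a right tag $R$ and append $\langle R,R\rangle,\langle RR,R\rangle,\dots$. The resulting subwords occur nowhere in the dataset.

**Step ③: the direct tokeniser.** Let $\mathcal S$ be the vocabulary of these merges. We show that the segmentation from Step ① is the unique shortest one over $\mathcal S$. This is immediate for each $Q_{t,i,j}$.

Since $W_{t,i}\notin\mathcal S$, it remains to consider segmentations $W_{t,i}=ss'$ with $s,s'\in\mathcal S$. In the binary version, one of $s,s'$ contains at least two zeros. Every such member of $\mathcal S$ is a concatenation of codewords, so the cut falls between letters.

By the list of merges, $s$ either lies within $L_t$ or equals $P_{t,j}$ for some $j\in C$. Likewise, $s'$ either lies within $R_t$ or equals $Q_{t,i,j'}$ for some $j'$ with $i\in A_{j'}$. The two subwords can meet only if both second alternatives hold and $j=j'$. As $C$ indexes a partition, this forces $j=j(i)$. ∎

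## B Proof of Lemma 3

Fix a segmentation, and let $\mathcal S$ be the set of subwords it uses, so that $|\mathcal S|\le V$. Different copies of a string may be segmented differently.

We call an occurrence of a subword in this segmentation **rich** in the following cases, and **poor** otherwise.

- In the large-alphabet version, it contains a tag.
- In the binary version, it contains characters on both sides of a tag's **midpoint**, the boundary after the tag's first $b/2$ codewords.

Each occurrence of a tag makes at most one subword occurrence rich. Let $X$ be the set of subwords with a poor occurrence, and let $B$ be the number of poor occurrences. We proceed in four steps.

**Step ①: $X$ is small.** Recall that $V\ge2^b$, so $V^\delta\ge I^6$. In the large-alphabet version, a poor subword is a substring of some $y_1\cdots y_Jz_iz_i$. Thus $|X|=O(I^3)$, which is at most $V^\delta$.

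In the binary version, cut every string at its midpoints. This gives at most three pieces per string, and each poor occurrence lies within one piece. The outer half of either tag depends only on $t_1,\dots,t_{b/2}$. Since the tags are mirrored, the remaining piece depends on $t$ only through $t_{b/2+1},\dots,t_b$.

There are $I+rJ\le8I$ distinct strings per value of $t$, and hence $O(I\,2^{b/2})$ distinct pieces in total. Each piece has length $O(I^2)$, and so has $O(I^4)$ substrings. Thus $|X|=O(I^52^{b/2})$, which is at most $V^{1/2+\delta}$.

**Step ②: missing subwords cause poor occurrences.** For each $t$, define:

- $q_t$, the number of strings $Q_{t,i,j}$ which are not in $\mathcal S$;
- $w_t$, the number of strings $W_{t,i}$ which contain a poor occurrence;
- $C_t=\{j:P_{t,j}\in\mathcal S\}$.

If $Q_{t,i,j}\notin\mathcal S$, each of its $r$ copies is cut into at least two subwords, and at most one of these is rich. Therefore

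$$B\ge\sum_t(rq_t+w_t). \tag{5}$$

**Step ③: uncovered elements use up vocabulary.** Suppose that $C_t$ does not cover $i$, and that $W_{t,i}$ contains no poor occurrence. Then $W_{t,i}$ consists of at most two subwords. We choose one of them as its **witness**.

- If there is no cut, the witness is $W_{t,i}$.
- If the cut is at or before the boundary between the two copies of $z_i$, the witness is the second subword. It contains $z_iR_t$.
- Otherwise, the witness is the first subword. It contains $L_ty_1\cdots y_Jz_i$.

A witness is a substring of $W_{t,i}$ which contains both $z_i$ and a complete tag. It therefore determines $(t,i)$, so different pairs have different witnesses.

No witness is one of the strings $P_{t',j}$, as these contain no letter $z_i$. Nor is a witness one of the strings $Q_{t',i',j}$. In the first and third cases, this is because it contains a left tag. In the second case, it would have to be $Q_{t,i,j}$ with $i\in A_j$. The first subword would then be $P_{t,j}$, and $C_t$ would cover $i$.

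Let $a_t$ count the witnesses for $t$. We have shown that

$$u(C_t)\le w_t+a_t,\qquad \sum_t\big(rJ-q_t+|C_t|+a_t\big)\le|\mathcal S|\le V.$$

By the definition of $V$, the second inequality gives

$$\sum_t\big(|C_t|-\kappa+a_t\big)\le5\cdot2^b+\sum_t q_t. \tag{6}$$

**Step ④: poor occurrences are frequent.** By (2) and $r\ge2$, every $t$ satisfies

$$\eta I\le2w_t+2a_t+r(|C_t|-\kappa)\le2w_t+r\big(|C_t|-\kappa+a_t\big).$$

Summing over $t$, and then using (6) and (5), we obtain

$$\eta I\,2^b\le2\sum_tw_t+r\sum_tq_t+5r\,2^b\le2B+5r\,2^b.$$

For $I\ge10r/\eta$, this yields $B\ge\eta I\,2^b/4$.

The number of rich occurrences is at most the number of tag occurrences in the dataset, which is $2^b(2I+r^2J)\le8rI\,2^b$. Hence

$$\sum_{s\in X}p_s\ge\frac{B}{B+8rI\,2^b}\ge\frac{\eta}{\eta+32r}\ge\frac{\eta}{33r}=\mu. \qquad ∎$$
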